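# Phase Volume Criteria for Stabilization of Hybrid Limit Cycles by Conservative Springs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a periodic gait of a hybrid mechanical system can be made exponentially stable by springs alone, meaning an added time-invariant potential of the joint angles. We assume that the gait has a short frictionless arc whose joint configurations are not revisited. On this arc it must be linearly controllable from two or more joints whose effective inertia depends only on the joint angles. Let $n$ be the number of degrees of freedom on the arc, and $\delta$ the determinant of the linearized return map. Unless the energy after one period depends, to first order, only on the energy before it, springs supported on the arc can stabilize the gait if and only if $|\delta|<1$. They need change the gait only arbitrarily little. The infimum of the spectral radius is $|\delta|^{1/(2n-1)}$, and for $\delta\ne0$ the Floquet multipliers can be placed freely subject to their product. We also find the exact optimum in the exceptional case and, for conservative systems with one impact per period, the best transverse contraction rate. The results are local, and give no bound on the stiffness or on the size of the basin.

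## I. Introduction

Many mechanical oscillators move almost without loss between impacts and dissipate energy only when they collide. Passive dynamic walkers [3] are a prominent example. Some have stable gaits without any motor or sensor. Others have unstable gaits, for instance on steeper slopes [4] or when lateral motion is allowed [5].

The question studied here is: which gaits can be made stable by conservative springs, with no actuation, sensing or added damping?

Our motivation comes from Tang and Manchester [1], who extended transverse contraction [2] to hybrid limit cycles. Their criteria ask for a metric that contracts during the flow and does not expand at impact. In their rimless wheel example, however, the flow is Hamiltonian and preserves phase volume. The metric can only spread over the step a contraction that the impact supplies. With one degree of freedom, contraction of transverse volume is the same as stability. With many degrees of freedom it is far weaker, and one may ask how much of the gap can be closed by mechanical design.

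Passive and open-loop stability have mostly been sought by numerical optimization of particular models, over mass distributions [6], springs and dampers [7], or the parameters of the switching events [8]. General constructions, such as hybrid zero dynamics [9], controlled symmetries [10] and actuated impacts [11], use actuators. We know of no earlier necessary and sufficient condition for a gait to be stabilizable by springs.

The obstruction given by phase volume is classical; see [12] for hybrid systems. It has analogues in the trace condition of vibrational control [13] and in Robinson's sum rule for damping in particle accelerators [14]. In the other direction, a spring acts on the linearized motion as a periodic output gain, as in Brockett's problem [15]. The Franks lemma of Lazrag, Rifford and Ruggiero [16] shows that potentials of all the coordinates can produce any *small* symplectic change of the linearized flow *within an energy level*. Controllability on the symplectic group has been proved for oscillator chains by recurrence [17]. Small-time controllability of Hamiltonian systems is studied in [18], [19]. Stabilizing a gait requires large changes, made from only some of the coordinates. They must also act on the energy direction, although a spring cannot alter the total energy.

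We prove that, under the hypotheses of Section II, joint springs produce *every* change of the linearized return map that respects energy and the symplectic form. Under an observability condition a single restoring spring suffices, and it exerts no force on the nominal gait. We then compute the best attainable spectral radius. Apart from one explicit degenerate case, phase volume is the only obstruction to stability.

Section II formulates the problem. Section III determines the attainable return maps. Section IV gives the stabilization criteria and their consequences for powered gaits and for transverse contraction. Section V treats the compass-gait walker, and Section VI concludes.

## II. Preliminaries and Problem Formulation

We consider hybrid systems with finitely many modes, possibly of different dimensions, and with smooth vector fields, switching surfaces and resets. A *gait* is a $T$-periodic solution $x^\star$ whose switches are isolated in time and transversal to a single switching surface. Its return map is then smooth. We call the gait *exponentially stable* if the derivative of the return map has spectral radius $\rho<1$. This is the usual test for exponential orbital stability [9].

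Suppose that $t=0$ is not a switching time, and that in a neighbourhood of $x^\star(0)$ the dynamics are conservative:

$$
\dot x=f(x)=\Big(\frac{\partial H}{\partial p},-\frac{\partial H}{\partial q}\Big),\qquad H=\tfrac12p'D(q)^{-1}p+V(q). \tag{1}
$$

Here $x=(q,p)\in\mathbb R^{2n}$, $D$ is positive definite, and a prime denotes transposition. The rest of the gait may involve impacts, friction or any other smooth autonomous dynamics.

Write $q=(\theta,\varphi)$, where $\varphi\in\mathbb R^r$, $2\le r\le n$, are the *joint* coordinates at which springs may be attached. They are defined throughout the mode. Joint torques enter as $\dot x=f(x)+Bu$. Let $A=\partial f/\partial x$, let $C$ select the $\varphi$-components of a vector, and let $\Lambda$ be the $\varphi\varphi$ block of $D^{-1}$. With $\omega(\xi,\eta)=\xi_q'\eta_p-\xi_p'\eta_q$, we have

$$
CB=0,\qquad CAB=\Lambda,\qquad \omega(Bu,\xi)=-u'C\xi,\qquad \omega(f,\xi)=dH(\xi). \tag{2}
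$$

**Condition 1 (Single passage).** $\dot\varphi^\star(0)\neq0$, and the value $\varphi^\star(0)$ occurs at no other time of the period spent in this mode, entry and exit times included.

Fix $\tau>0$ so small that, on $[-\tau,\tau]$, the gait obeys (1) and $\varphi^\star$ is an embedding. Fix an open ball $\Omega$ about $\varphi^\star(0)$ whose closure is visited, in this mode, only during $(-\tau,\tau)$.

**Definition 1.** A *spring* is a smooth function $U(\varphi)$ with compact support in $\Omega$, added to $V$ in this mode. We require that the solution leaving $x^\star(-\tau)$ at time $-\tau$ stay in the conservative neighbourhood and reach $x^\star(\tau)$ at time $\tau$.

The system with a spring therefore has a gait that agrees with $x^\star$ outside $(-\tau,\tau)$.

**Problem 1.** Decide whether some spring makes this gait exponentially stable, and find the infimum $\rho_\star$ of the spectral radius over all springs.

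We use either of two further conditions. A function is *flat* if it vanishes to infinite order at $t=0$.

**Condition 2 (Joint controllability).** $\Lambda$ depends only on $\varphi$, and the linear system $\dot\xi=A(x^\star(t))\xi+Bu$ satisfies the controllability rank condition of [20] at $t=0$.

The rank condition says that the columns of $\Phi(t)^{-1}B$ and their derivatives at $0$ span $\mathbb R^{2n}$, where $\Phi(t)$ is the transition matrix from time $-\tau$. By (2), it says equivalently that $C\xi$ is flat for no nonzero solution of $\dot\xi=A\xi$.

Condition 2 always holds when $r=n$, as for a walker standing on a flat foot. Its first part also holds for planar point-foot walkers, whose inertia matrix does not depend on the absolute orientation.

**Condition 3 (Transverse observability).** If $\dot\xi=A(x^\star(t))\xi$ and the component of $C\xi$ orthogonal to $\dot\varphi^\star$ is flat, then $\xi$ is a constant multiple of $\dot x^\star$.

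When $r=n$, this holds whenever $\nabla V$ is not parallel to $p$ at $t=0$. Indeed, if $C\xi=\sigma(t)\dot q$ up to a flat term, the linearized equations give $\ddot\sigma\dot q=2\dot\sigma D^{-1}\nabla V$ at $t=0$. Hence $\dot\sigma(0)=0$ and $\xi(0)=\sigma(0)\dot x^\star(0)$.

We next describe what no spring can change. Put

$$
f_0=f(x^\star(-\tau)),\quad Y=\{\xi:\omega(f_0,\xi)=0\},\quad W=\mathbb R^{2n}/\mathbb Rf_0,\quad Z=Y/\mathbb Rf_0 .
$$

The linearized return map is an endomorphism $P$ of $W$, and we write $\delta=\det P$. The differential of the energy induces a functional $e$ on $W$. Its kernel $Z$ is a symplectic space of dimension $2n-2$. Define

$$
G=\{X\in\mathrm{Sp}(2n):Xf_0=f_0\},\qquad
\Gamma=\{\Psi\in \mathrm{GL}(W):e\Psi=e,\ \Psi|_Z\in\mathrm{Sp}(Z)\}.
$$

For vectors $a,b$, define the matrix $a\odot b$ by

$$
(a\odot b)\xi=\tfrac12\big(\omega(a,\xi)b+\omega(b,\xi)a\big),\qquad a^2=a\odot a .
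$$

Then $\exp(ca^2)=I+ca^2$, and for $X\in\mathfrak{sp}(2n)$,

$$
[X,a\odot b]=(Xa)\odot b+a\odot(Xb). \tag{3}
$$

The group $G$ is the semidirect product of $\mathrm{Sp}(2n-2)$ with a Heisenberg group, so it is connected. Its Lie algebra $\mathfrak g$ is spanned by the $a\odot b$ with $a,b\in Y$. The action on $W$ maps $G$ onto $\Gamma$, because $\Gamma$ is generated by $\mathrm{Sp}(Z)$ and the shears $I+be$, $b\in Z$, and these shears are induced by $\exp(2b\odot f_0)$.

Let $\Phi_U$ be the transition matrix in the presence of a spring. Both $\Phi(\tau)$ and $\Phi_U(\tau)$ are symplectic and send $f_0$ to $f(x^\star(\tau))$. Hence $\Phi(\tau)^{-1}\Phi_U(\tau)\in G$. The rest of the period is unaffected, so the new linearized return map satisfies

$$
P_U\in P\,\Gamma. \tag{4}
$$

## III. Return Maps Attainable with Springs

In this section we show that (4) is the only restriction. The first step is an exact controllability theorem for one nonnegative stiffness. Its proof combines Lie saturation [21] and Krener's argument [22] with a sequence of three kicks, analogous to the thin-lens constructions of optics [23].

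**Theorem 1.** *Let $v$ be a smooth curve in $Y$, defined on an open interval $J_0\ni0$. Suppose that $\omega(v(0),\dot v(0))>0$ and that $v(0),\dot v(0),\ddot v(0),\dots$ span $Y$. Then every element of $G$ is the transition matrix across $J_0$ of*

$$
\dot\xi=k(t)\,v(t)^2\xi \tag{5}
$$

*for some smooth $k\ge0$ with compact support in $J_0$.*

*Proof.* Shrink $J_0$ so that both hypotheses hold at each of its points. Rescale $v$, absorbing the factor into $k$, so that $\omega(v,\dot v)=1$. Then $\omega(v,\ddot v)=0$, and

$$
\omega(v(t),v(s))=-(t-s)+O(|t-s|^3). \tag{6}
$$

*Step 1: instantaneous motions.* For an open interval $J\subset J_0$, let $\mathcal R(J)\subset G$ be the set of transition matrices obtained with smooth $k\ge0$ compactly supported in $J$. Let $\overline{\mathcal R}(J)$ be its closure. Concatenation gives $\overline{\mathcal R}(J_2)\overline{\mathcal R}(J_1)\subset\overline{\mathcal R}(J)$ whenever $J_1$ precedes $J_2$ in $J$. Letting $k$ approach a point mass shows that $\overline{\mathcal R}(J)$ contains the *kick* $I+cv(t)^2$ for all $t\in J$ and $c\ge0$.

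Call a continuous curve $\gamma:J_0\to G$ *instantaneous* if $\gamma(t)\in\overline{\mathcal R}(J)$ whenever $t\in J$. A continuous pointwise limit of instantaneous curves is instantaneous. So is a pointwise product, because $\gamma_2(t+\varepsilon)\gamma_1(t)\in\overline{\mathcal R}(J)$ for small $\varepsilon>0$.

Let $\mathcal F$ be the set of smooth curves $X:J_0\to\mathfrak g$ such that $\exp(sX)$ is instantaneous for every real $s$. By definition, $\mathcal F$ is closed under multiplication by smooth scalar functions. By the Trotter and commutator formulas, it is closed under sums and brackets.

*Step 2: $v^2$, $\dot v^2$ and $v\odot\dot v$ belong to $\mathcal F$.* Fix $t$, a real number $a$, and $b\ge0$. At the times $t_1=t-\varepsilon$, $t_2=t$, $t_3=t+\varepsilon$, apply kicks of strengths

$$
c_1=\varepsilon^{-1}+a,\qquad c_2=b\varepsilon^{-2},\qquad c_3=\varepsilon^{-1}.
$$

These are nonnegative for small $\varepsilon$. They send $\xi$ to $\xi+\sum_i j_iv(t_i)$, where

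$$
j_i=c_i\Big(\omega(v(t_i),\xi)+\sum_{l<i}j_l\,\omega(v(t_i),v(t_l))\Big).
$$

Put $\alpha=\omega(v(t),\xi)$ and $\beta=\omega(\dot v(t),\xi)$. By (6),

$$
\begin{aligned}
j_1&=\alpha/\varepsilon+a\alpha-\beta+O(\varepsilon),\\
j_2&=b(\beta-a\alpha)/\varepsilon+O(1),\\
j_3&=\alpha/\varepsilon+\beta-2j_1-j_2+O(\varepsilon).
\end{aligned}
$$

Since each $j_i$ is $O(1/\varepsilon)$, the image of $\xi$ is

$$
\xi+(j_1+j_2+j_3)v+\varepsilon(j_3-j_1)\dot v+O(\varepsilon)\ \longrightarrow\ \xi+(2\beta-a\alpha)v-\big(2\alpha+b(\beta-a\alpha)\big)\dot v .
$$

The limit fixes the symplectic complement of $\operatorname{span}(v,\dot v)$. On that plane, in the coordinates $(\alpha,\beta)$, it equals $-F(b)K(a)$, where

$$
F(b)=\begin{bmatrix}1&b\\0&1\end{bmatrix},\qquad K(a)=\begin{bmatrix}1&0\\-a&1\end{bmatrix}.
$$

These matrices therefore define instantaneous curves. Multiplying by the case $a=b=0$, so do $K(a)$ for all $a$ and $F(b)$ for $b\geq0$. The matrix $Q=F(1)K(1)F(1)$ has order four, and $QK(a)Q^3=F(a)$. Hence $F(a)$ is instantaneous for all real $a$.

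Now $K(a)$ represents $\exp(av^2)$ and $F(a)$ represents $\exp(a\dot v^2)$. Thus $v^2,\dot v^2\in\mathcal F$, and their bracket is $2v\odot\dot v$.

*Step 3: if $w$ is a smooth curve in $Y$ and $w^2\in\mathcal F$, then $w\odot\dot w\in\mathcal F$.* Fix a real $s$, and put $s_\varepsilon(t)=s-\varepsilon s^2\omega(w,\dot w)$. Direct expansion gives, locally uniformly in $t$,

$$
\big(I+s_\varepsilon(t)\,w(t+\varepsilon)^2\big)\big(I-s\,w(t)^2\big)=I+2\varepsilon s\,(w\odot\dot w)(t)+O(\varepsilon^2).
$$

Multiply these expressions over a subdivision of $[t,t+\ell]\subset J$ with step $\varepsilon$. After merging adjacent factors with equal times, we have factors $I+cw^2$ at increasing times. The product is therefore in $\overline{\mathcal R}(J)$.

As $\varepsilon\to0$, the product tends to the transition matrix of $\dot\xi=2s(w\odot\dot w)\xi$ over $[t,t+\ell]$. Taking $s=\sigma/(2\ell)$ and letting $\ell\to0$ gives $\exp(\sigma(w\odot\dot w)(t))\in\overline{\mathcal R}(J)$ for every real $\sigma$.

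*Step 4: density.* Let $\mathcal M_j$ consist of the combinations of $v,\dots,v^{(j)}$ with smooth coefficients. We claim that $a\odot b\in\mathcal F$ for all $a,b\in\mathcal M_j$. Step 2 gives the case $j=1$.

Assume the claim for some $j\ge1$, and let $a\in\mathcal M_j$. Applying Step 3 to $a+v$, $a$ and $v$ gives $a\odot\dot v+\dot a\odot v\in\mathcal F$. The first term is already in $\mathcal F$. It follows that $c\odot v\in\mathcal F$ for all $c\in\mathcal M_{j+1}$. By (3),

$$
\begin{aligned}
[\dot v^2,c\odot v]&=\omega(\dot v,c)\,v\odot\dot v-c\odot\dot v,\\
2[c\odot v,c\odot\dot v]&=\omega(v,c)\,c\odot\dot v+\omega(c,\dot v)\,c\odot v+c^2 .
\end{aligned}
$$

The first identity gives $c\odot\dot v\in\mathcal F$, and the second then gives $c^2\in\mathcal F$. Polarization completes the induction.

At each $t$, the values of the curves in $\mathcal F$ therefore fill $\mathfrak g$. Since $G$ is connected, $\overline{\mathcal R}(J)=G$ for every $J$.

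*Step 5: exactness.* Consider the maps

$$
\psi(c)=(I+c_lv(t_l)^2)\cdots(I+c_1v(t_1)^2),\qquad t_1<\dots<t_l\text{ in }J,\quad c_i>0 .
$$

Choose $l$, the times and $c$ so that the rank of $\psi$ at $c$ is as large as possible. A small neighbourhood of $c$ is then mapped onto a submanifold of $G$. For $t\in J$ with $t>t_l$, the vector field $X\mapsto v(t)^2X$ is tangent to this submanifold, since otherwise one more small kick would raise the rank. The brackets of these fields are tangent to it as well.

We have $[v(t)^2,v(s)^2]=2\omega(v(t),v(s))\,v(t)\odot v(s)$. By (6), the coefficient is nonzero for nearby distinct times. Also, the values of $v$ on any interval span $Y$. So these fields and their brackets span $\mathfrak g$, and $\psi$ has rank $\dim G$.

Restrict $\psi$ to a small ball of dimension $\dim G$ on which it is a diffeomorphism onto its image. Replacing the kicks by narrow smooth pulses changes this map by a uniformly small amount. By Brouwer degree, its image still contains an open set. Thus $\mathcal R(J)$ has nonempty interior for every $J$.

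Finally, let $J_1$ precede $J_2$ in $J_0$, and let $X\in G$. The open set $X(\operatorname{int}\mathcal R(J_1))^{-1}$ meets the dense set $\mathcal R(J_2)$. Hence $X\in\mathcal R(J_2)\mathcal R(J_1)\subset\mathcal R(J_0)$. ∎

Theorem 1 will apply under Condition 3. To obtain that condition from ordinary controllability, we deform the gait slightly with torques and then replace the torques by a potential.

**Lemma 1.** *Let $x(t)$ solve $\dot x=f(x)+Bu(t)$ on a compact interval on which $\varphi(t)$ is an embedding. Suppose that $u$ is smooth, is supported in a compact subinterval $J$ of the interior, and satisfies $\int u'\dot\varphi\,dt=0$. Then there is a smooth $U$, supported in any given neighbourhood of $\varphi(J)$, with $\nabla U(\varphi(t))=-u(t)$.*

*Proof.* Write points near the path as $\varphi(s)+\nu$ with $\nu\perp\dot\varphi(s)$. Take

$$
U=-\chi(|\nu|)\Big(\int_{t\le s}u'\dot\varphi\,dt+u(s)'\nu\Big),
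$$

where $\chi$ is a narrow cutoff equal to one near zero. This vanishes for $s\notin J$ and has the required gradient on the path. ∎

The next argument is related to the construction of universal inputs in observability theory [24].

**Theorem 2.** *Under Conditions 1 and 2, there is a spring whose gait satisfies Conditions 1 and 3. This gait can be taken arbitrarily $C^1$-close to $x^\star$, and equal to $x^\star$ outside an arbitrarily short interval about $0$.*

*Proof.* *Step 1: an auxiliary equation.* Along a solution of $\dot x=f(x)+Bu$ with $\dot\varphi\neq0$, consider the linear equation

$$
\dot\eta=A(x)\eta+w\,\dot x,\qquad w=-\frac{\dot\varphi'CA(x)\eta}{|\dot\varphi|^2}. \tag{7}
$$

Write the $j$th time derivative of $C\eta$ as $L_j\eta$. Then $L_0=C$ and $L_1=\Pi CA$, where $\Pi$ is the orthogonal projection onto $\dot\varphi^\perp$. Both depend only on $x$. For $j\ge2$, $L_j$ is a smooth function of $(x,u,\dots,u^{(j-2)})$. We claim that if $L_0\eta=L_1\eta=0$, then

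$$
L_j\eta=2w\,\Pi\Lambda u^{(j-2)}+\text{terms independent of }u^{(j-2)}. \tag{8}
$$

To see this, note that $CA$ is the derivative of the map $x\mapsto\dot\varphi$. Moving $x$ in the direction $Bu$ changes $\dot\varphi$ at the rate $\Lambda(\varphi)u$. It does not change $CA\eta$, because $\Lambda$ depends only on $\varphi$ and $C\eta=0$. Since $\Pi\dot\varphi=0$, the rate of change of $\Pi$, applied to $\dot\varphi$, is $-\Pi\Lambda u$. Also $CA\eta=-w\dot\varphi$, because $L_1\eta=0$.

So $u$ contributes $w\Pi\Lambda u$ to $\dot L_1\eta$. By (2), it contributes the same amount to $L_1\dot\eta$. This proves (8) for $j=2$. Further differentiation leaves the coefficient of the highest derivative of $u$ unchanged.

*Step 2: choice of a jet.* By Condition 2, there is $K$ such that a solution of $\dot\xi=A\xi$ along $x^\star$ is determined by the derivatives of $C\xi$ of order at most $K$ at $0$. For small $\varepsilon$, this remains true along any forced solution whose jet $z=(x,u,\dot u,\dots)$ at $0$ lies in

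$$
\mathcal N=\{z:\ |x-x^\star(0)|<\varepsilon,\ |u^{(j)}|<\varepsilon\text{ for }j\le K\}.
$$

Let $N(z)=\bigcap_j\ker L_j(z)$. Choose $z_0\in\mathcal N$ minimizing $\dim N(z)$, and choose $l\ge K+2$ such that $N(z_0)=\bigcap_{j\le l}\ker L_j(z_0)$.

Suppose that the entries $x,u,\dots,u^{(l-2)}$ of $z$ are close to those of $z_0$. Then $\bigcap_{j\le l}\ker L_j(z)$ has dimension at most $\dim N(z_0)$, and it contains $N(z)$. By minimality it equals $N(z)$, and its dimension is constant. Hence $N(z)$ does not depend on $u^{(l-1)}$, while $L_{l+1}(z)$ vanishes on it for every value of $u^{(l-1)}$. Since $r\ge2$, we have $\Pi\Lambda\ne0$. So (8) gives $w=0$ on $N(z)$ for all such $z$.

Take any forced solution whose jet at $0$ agrees with $z_0$ up to $u^{(l-2)}$. For small $t$, constancy of rank gives $L_{l+1}=\sum_{j\le l}a_j(t)L_j$ with smooth matrices $a_j$. Thus $C\eta$ satisfies a homogeneous linear differential equation of order $l+1$.

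If $\eta(0)\in N(z_0)$, it follows that $C\eta\equiv0$ near $0$. Then $\eta(t)\in N(z(t))$, so $w\equiv0$ and $\dot\eta=A\eta$. The choice of $\mathcal N$ forces $\eta=0$. Therefore $N(z_0)=\{0\}$.

*Step 3: construction of the spring.* Multiplying a polynomial by a narrow cutoff gives a torque with the required finite jet at $0$ and supremum norm below $\varepsilon$. The linearization is controllable on every interval near $0$. By the implicit function theorem, for small $\varepsilon$ we can add small smooth torques supported just before and just after $0$. The first steers the solution from $x^\star$ to the required state at time $0$. The second returns it exactly to $x^\star$.

The new joint path is still an embedding. The net work is zero, since the initial and final energies agree. Lemma 1 therefore replaces the torque by a spring $U_0$.

It remains to verify Condition 3. The new variational equation is $\dot\xi=(A-B\nabla^2U_0\,C)\xi$, and $\dot x$ solves it. Suppose that $C\xi-\sigma\dot\varphi$ is flat for a smooth scalar $\sigma$, and put $\eta=\xi-\sigma\dot x$. Then $C\eta$ is flat, and $\dot\eta=A\eta-\dot\sigma\dot x$ up to a flat term. Applying $\dot\varphi'C$ shows that $\eta$ satisfies (7) up to a flat term. Hence $\eta(0)\in N(z_0)=\{0\}$, and $\xi$ is a multiple of $\dot x$. ∎

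**Theorem 3.** *Assume Condition 1 and either Condition 2 or Condition 3. Then the linearized return maps obtained with springs are exactly the elements of $P\Gamma$.*

*Under Condition 3, each is obtained with a spring $U=\frac12k(\varphi)h(\varphi)^2$, where $k\ge0$ and $h$ vanishes on the joint path, so the gait is unchanged. Under Condition 2, all are obtained on one deformed gait as in Theorem 2.*

*Proof.* One inclusion is (4). For the other, first assume Condition 3. Choose coordinates $(s,h_1,\dots,h_{r-1})$ near $\varphi^\star(0)$ in which $\varphi^\star(t)=(t,0,\dots,0)$. Put

$$
v_i(t)=-\Phi(t)^{-1}B\nabla h_i(\varphi^\star(t)).
$$

By (2), $\omega(v_i(t),\xi)=\nabla h_i'C\Phi(t)\xi$. This vanishes for $\xi=f_0$, so $v_i(t)\in Y$. Condition 3 says that, for some $K\ge1$, the Taylor coefficients of the $v_i$ of order less than $K$ together span $Y$.

Let

$$
h=\sum_i(s^K/\varepsilon)^{i-1}h_i,\qquad v(t)=\sum_i(t^K/\varepsilon)^{i-1}v_i(t).
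$$

For $0\le j<K$, multiply the Taylor coefficient of $v$ of order $(i-1)K+j$ by $\varepsilon^{i-1}$. As $\varepsilon\to0$, the result tends to the $j$th coefficient of $v_i$. For small $\varepsilon$, the derivatives of the single curve $v$ therefore span $Y$. By (2), we also have $\omega(v,\dot v)=\nabla h'\Lambda\nabla h>0$ at $0$.

Take $U=\frac12k(s)\chi\, h^2$, where $k\ge0$ is supported near $0$ and $\chi\ge0$ is a cutoff equal to one near the path. On the path, $\nabla U=0$ and $\nabla^2U=k\nabla h\nabla h'$. Hence the gait is unchanged, and $\Phi^{-1}\Phi_U$ is the transition matrix of (5). By Theorem 1 it can be made any element of $G$, and $G$ maps onto $\Gamma$.

Under Condition 2, first add the spring $U_0$ of Theorem 2. The argument just given then yields all of $P_{U_0}\Gamma$, which equals $P\Gamma$ by (4). ∎

## IV. Criteria for Passive Stabilization and Transverse Contraction

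We now minimize the spectral radius over $P\Gamma$. Two cases must be distinguished.

**Definition 2.** The energy is *decoupled* if $eP=d\,e$ for a scalar $d$. That is, the energy after one period depends, to first order, only on the energy before it.

By (4), springs change neither this property nor $d$.

**Theorem 4 (Stabilization by springs).** *Assume Condition 1 and either Condition 2 or Condition 3.*

*(a) If the energy is not decoupled, then*

$$
\rho_\star=|\delta|^{1/(2n-1)} .
$$

*In particular, a stabilizing spring exists if and only if $|\delta|<1$. If $\delta\neq0$, the attainable characteristic polynomials are exactly the real monic polynomials of degree $2n-1$ with constant term $-\delta$.*

*(b) If $eP=d\,e$, then*

$$
\rho_\star=\max\big\{|d|,\ |\det(P|_Z)|^{1/(2n-2)}\big\}.
$$

*In both cases it suffices to use the springs described in Theorem 3.*

*Proof.* Put $m=n-1$. Since $P\Psi$ is conjugate to $\Psi P$, Theorem 3 reduces the problem to the matrices $\Psi P$ with $\Psi\in\Gamma$. All have determinant $\delta$. In case (b), all have the eigenvalue $d$ and preserve $Z$, where their determinant is $\det(P|_Z)$. This gives the lower bounds.

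*(a)* Fix a complement of $Z$ in $W$. Extend each $S\in\mathrm{Sp}(Z)$ by the identity on it, and write $Q=SP$. Call $S$ *good* if $Q$ has no eigenvector in $Z_{\mathbb C}$ with a nonzero eigenvalue.

We first show that good $S$ are dense. Suppose that $SPy=\mu y$, with $0\neq y\in Z_{\mathbb C}$ and $\mu\ne0$. Then $ePy=0$. Since the energy is not decoupled, this confines $y$ to a hyperplane of $Z_{\mathbb C}$. The pairs $([y],\mu)$ thus lie in a variety of dimension $2m-1$.

For each pair, the solutions $S\in\mathrm{Sp}(Z_{\mathbb C})$, if there are any, form a coset of the stabilizer of a nonzero vector. This has codimension $2m$. The bad $S$ therefore lie in a proper algebraic subset of $\mathrm{Sp}(Z_{\mathbb C})$, which meets the real group in a nowhere dense set.

Now fix a good $S$. The subspace $\mathcal K=\bigcap_{j\ge0}\ker eQ^j$ lies in $Z$ and is $Q$-invariant, so $Q$ is nilpotent on it. Let $\bar Q$ be the induced map on $W/\mathcal K$, and let $\pi$ be its characteristic polynomial, of degree $\nu$.

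For $b\in Z$, the matrix $(I+be)Q$ lies in $\Gamma P$ and agrees with $Q$ on $\mathcal K$. Since $eb=0$, its characteristic polynomial on the quotient is

$$
\pi(z)-e\bar Q\operatorname{adj}(zI-\bar Q)b=\pi(z)-z\,e\operatorname{adj}(zI-\bar Q)b .
$$

The linear map $b\mapsto e\operatorname{adj}(zI-\bar Q)b$ sends $Z/\mathcal K$ into the polynomials of degree at most $\nu-2$. It is injective, because $e(zI-\bar Q)^{-1}b=\sum_j eQ^jb\,z^{-j-1}$. Both spaces have dimension $\nu-1$, so it is onto. We can therefore attain

$$
z^{2m+1-\nu}\tilde\pi(z)\quad\text{for every real monic }\tilde\pi\text{ of degree }\nu\text{ with }\tilde\pi(0)=\pi(0). \tag{9}
$$

If $\delta\ne0$, then $\mathcal K=\{0\}$, and (9) is the assertion about characteristic polynomials. The choice $z^{2m+1}-\delta$ attains the lower bound.

Suppose that $\delta=0$. We claim that there are $S_0\in\mathrm{Sp}(Z)$ and $y\in W$ with

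$$
ey=1,\qquad e(S_0P)^jy=0\quad(j\ge1).
$$

If $\ker P\not\subset Z$, take $y\in\ker P$ and any $S_0$. Otherwise choose $y$ with $ey=1$ and $ePy=0$, which is possible because $e$ and $eP$ are independent. Then $Py$ is a nonzero vector of $Z$, and we choose $S_0$ to send it into $\ker P$. This proves the claim.

Let good $S$ tend to $S_0$. The coefficients $\pi_j$ of $\pi$ stay bounded, since its roots are eigenvalues of $SP$. By the Cayley–Hamilton theorem,

$$
\pi(0)=-\sum_{j\ge1}\pi_j\,e(SP)^jy\ \longrightarrow\ 0 .
$$

Taking $\tilde\pi=z^\nu+\pi(0)$ in (9) gives $\rho_\star=0$.

*(b)* Write $P_Z=P|_Z$. We must show that $\inf_S\rho(SP_Z)\le|\det P_Z|^{1/(2m)}$.

Define $R$ by $\omega(P_Zy,P_Zz)=\omega(Ry,z)$. Then $\omega(Ry,z)=\omega(y,Rz)$. As in [25], every cyclic subspace of $R$ is isotropic, since $\omega(y,R^jy)$ equals its own negative. A maximal $R$-invariant isotropic subspace $L$ is therefore Lagrangian. Otherwise a cyclic subspace of $L^\omega/L$ would enlarge it, where $L^\omega$ is the symplectic complement.

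It follows that $P_ZL$ is isotropic, so some $S_1\in\mathrm{Sp}(Z)$ maps it into $L$. In a symplectic basis adapted to $L$, the matrix $S_1P_Z$ is block triangular, with $m\times m$ diagonal blocks $P_1,P_2$. Multiplication by the symplectic matrix $\operatorname{diag}(E,(E')^{-1})$ changes these blocks to $EP_1$ and $(E')^{-1}P_2$.

For any $m\times m$ matrix $F$, there is an orthogonal $O$ with $\rho(OF)=|\det F|^{1/m}$. Indeed, if $F=O_1\Sigma O_2'$ is a singular value decomposition, take $O=O_2O_cO_1'$ with $O_c$ a cyclic permutation matrix. Then $(OF)^m=|\det F|\,I$.

If $P_2$ is invertible, apply this to $F=P_2'P_1$ and take $E=sOP_2'$ with $s>0$. The blocks then have spectral radii $s|\det P_Z|^{1/m}$ and $1/s$, and we optimize over $s$. If $P_2$ is singular, choose $O$ with $OP_2$ nilpotent, take $E=sO$, and let $s\to0$. ∎

Suppose, for example, that the gait also passes through a mode of lower dimension, as when a knee locks. Then $P$ factors through a smaller space, so $\delta=0$. In case (a), springs can make such a gait converge faster than any prescribed exponential rate.

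For the rest of the section we consider *impact systems*. These obey (1) in a single mode, with switching surface $\mathcal S\subset\{c(q)=0\}$ and reset

$$
g:\quad q^+=R(q^-),\qquad \dot q^+=\Delta(q^-)\dot q^- ,
$$

where $R$ is a local diffeomorphism. Gaits have one impact per period. The standard flux computation (compare [12]) then expresses $\delta$ through the impact state alone.

**Lemma 2.** *For an impact system, with $\hat c=c\circ R^{-1}$,*

$$
\delta=\frac{\nabla\hat c(q^+)'\dot q^+}{\nabla c(q^-)'\dot q^-}\;\det\frac{\partial R}{\partial q}\;\det\Delta\;\frac{\det D(q^+)}{\det D(q^-)}. \tag{10}
$$

*The energy is decoupled if and only if $d(H\circ g)$ is a multiple of $dH$ on the tangent space of $\mathcal S$ at the impact.*

*Proof.* Let $\mu=\det D\,dq\,d\dot q$ be the Liouville form. Transport along the flow from one hypersurface to another preserves the flux form $\iota_f\mu$.

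Write $\mu=dc\wedge\mu^-$ before impact and $\mu=d\hat c\wedge\mu^+$ after it. On the two surfaces, the flux is $(\nabla c'\dot q)\mu^-$ and $(\nabla\hat c'\dot q)\mu^+$ respectively. Extend $g$ off $\mathcal S$ by the same formula. Then $\hat c\circ g=c$ and $g^*\mu=j\mu$, where $j$ is the product of the last three factors in (10). Hence $g^*\mu^+=j\mu^-$ on $\mathcal S$, which gives (10).

The last assertion holds because the flow preserves $H$. ∎

For motions produced by actuators, we obtain a test consisting of two scalar conditions.

**Theorem 5 (Powered gaits).** *Let $x^\star$ be a gait of an impact system driven by a smooth joint torque $u(t)$ that vanishes near the impact. Suppose that:*

- *its joint path over one period is an embedded arc;*
- *Condition 2 holds at some time between impacts;*
- *$d(H\circ g)$ is not a multiple of $dH$ on $\mathcal S$ at the impact.*

*Then the following are equivalent.*

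*(i) There are joint potentials, vanishing near both ends of the joint path, for which the unactuated system has exponentially stable gaits arbitrarily close to $x^\star$ and equal to it near the impact.*

*(ii) The net work $\int_0^Tu'\dot\varphi\,dt$ is zero, and the number (10) satisfies $|\delta|<1$.*

*Proof.* Under (i), conservation of energy gives equal values of $H$ at the two ends of the step. Their difference is the net work. By Lemma 2, the stable gait has determinant (10), so $|\delta|<1$.

Under (ii), Lemma 1 turns $x^\star$ into an unactuated gait, which satisfies Condition 1. The variational equation gains the term $-B\nabla^2U\,C\xi$. This term is flat whenever $C\xi$ is flat, so Condition 2 is preserved. Lemma 2 and Theorem 4(a) now give (i). ∎

We finally return to the criteria of [1]. A *certificate of rate $\lambda>0$* is a smooth metric $M(x)$, defined near the gait, such that

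$$
\begin{aligned}
&\xi'(\dot M+A'M+MA+2\lambda M)\xi\le0&&\text{if }\xi'Mf=0,\\
&\xi'Mf=0\quad\text{and}\quad|dg(\xi)|_{M(g(x))}\le|\xi|_{M(x)}&&\text{if }x\in\mathcal S,\ \xi\in T_x\mathcal S .
\end{aligned} \tag{11}
$$

These are the three conditions of [1], with the metric after the jump evaluated at the post-impact state.

**Theorem 6 (Best contraction rate).** *Let a gait of an impact system satisfy the hypotheses of Theorem 4. There is a spring whose gait has a certificate if and only if $\rho_\star<1$. In that case the supremum of the certifiable rates is $-T^{-1}\log\rho_\star$. If the energy is not decoupled, this equals*

$$
\frac{\log(1/|\delta|)}{(2n-1)\,T}.
$$

*Proof.* It suffices to show that a certificate implies $\rho(P_U)\le e^{-\lambda T}$, and that a certificate exists when $\rho(P_U)<e^{-\lambda T}$. Here $f$ and $A$ include the spring.

Given (11), put $|\xi|_\perp=\min_\sigma|\xi+\sigma f|_M$. The minimizing vector is $M$-orthogonal to $f$, and $f$ solves the variational equation. Hence $|\xi|_\perp$ decays at rate at least $\lambda$ during the flow. For $\xi\in T_x\mathcal S$,

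$$
|dg(\xi)|_\perp\le|dg(\xi)|_M\le|\xi|_M=|\xi|_\perp .
$$

So $\rho(P_U)\le e^{-\lambda T}$.

Conversely, let $\zeta$ be coordinates on $\mathcal S$ centred at the impact state, and let $\mathcal P$ be the return map. Choose a Euclidean norm in which $e^{\lambda T}\|d\mathcal P(0)\|<1$. Near the gait, use coordinates $(s,\zeta)$ for the point that reaches $\zeta\in\mathcal S$ after time $s$. Then $f=-\partial_s$. Set

$$
M=\varepsilon\,ds^2+e^{2\lambda s}|d\zeta|^2 .
$$

The first condition in (11) holds with equality, and $f$ is orthogonal to $\mathcal S=\{s=0\}$. The reset is $g(\zeta)=(t(\zeta),\mathcal P(\zeta))$, where $t(\zeta)$ is the step time. Thus $g^*M=\varepsilon\,dt^2+e^{2\lambda t}|d\mathcal P|^2$, which is at most $|d\zeta|^2$ for small $\varepsilon$ and $\zeta$. ∎

## V. Application Example

For the rimless wheel of [1], with spoke angle $2\alpha$, formula (10) gives $\delta=\cos^22\alpha$. This is its only multiplier. The compass-gait walker [4] has three multipliers, and volume contraction no longer implies stability.

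We use the standard proportions: legs of length $l$, a mass $m$ at the middle of each leg, and a mass $2m$ at the hip. Let $q_1$ and $q_2$ be the stance and swing angles, measured from the normal to the slope. The potential may depend on both angles, as it can when the stance leg has a massless flat foot. Thus $r=n=2$ and Condition 2 holds. As usual, scuffing at mid-swing is ignored.

Impact occurs at $q_1+q_2=0$, and $R$ exchanges the angles. With $\kappa=\cos(q_1-q_2)$, the inertia and impact matrices of [4] become

$$
D=\frac{ml^2}{4}\begin{bmatrix}13&-2\kappa\\-2\kappa&1\end{bmatrix},\qquad
\Delta=\frac1{13-4\kappa^2}\begin{bmatrix}10\kappa&-1\\24\kappa^2-13&-2\kappa\end{bmatrix}.
$$

Consider any period-one passive gait with $\dot q_1\neq0$ throughout the step and $0<\kappa<1$ at impact. Condition 1 then holds at every time between impacts. Let $\sigma=\dot q_2^-/\dot q_1^-$. Since $\det\Delta=-1/(13-4\kappa^2)$, formula (10) gives

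$$
\delta=\frac{24\kappa^2+10\kappa-13-(1+2\kappa)\sigma}{(13-4\kappa^2)^2(1+\sigma)},\qquad
|\delta|\le\frac{7+|\sigma|}{27\,|1+\sigma|}.
$$

Hence $|\delta|<1$ whenever $\sigma>-5/7$. If the energy is not decoupled, Theorem 4(a) then gives a stabilizing spring. If in addition the swing leg is retracting at impact, so that $\sigma\ge0$, all three multipliers can be given modulus below $0.64$, since $(7/27)^{1/3}<0.64$.

Suppose instead that the energy is decoupled. The matrix $D\Delta$ is symmetric, so varying only the velocity in Lemma 2 gives $\Delta^2\dot q^-=d\,\dot q^-$. The eigenvalues of $\Delta$ solve

$$
(13-4\kappa^2)\mu^2-8\kappa\mu-1=0,
$$

and so satisfy $-\mu_+<\mu_-<0<\mu_+<1$. Hence $\dot q^-$ is an eigenvector of $\Delta$. Its eigenvalue is $\mu_+$, because $\dot q_1$ has the same sign before and after impact. It follows that $d=\mu_+^2<1$ and $|\det(P|_Z)|=|\delta|/d=|\mu_-|<1$. Theorem 4(b) again gives $\rho_\star<1$.

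Every such gait with $\sigma>-5/7$ can therefore be made exponentially stable by a spring, on any slope and however large its original multipliers. By Theorem 6, the resulting gait has a transverse contraction certificate. No integration of the swing dynamics was needed.

## VI. Conclusion

For gaits with a frictionless arc satisfying Condition 1 and either Condition 2 or Condition 3, we have determined all linearized return maps that springs on the arc can produce, and the infimum of their spectral radii. Unless the energy is decoupled, the gait can be stabilized exactly when its return map contracts volume. For impact systems, this is a test on the impact state alone, and it also gives the best rate that a transverse contraction metric can certify.

The springs are coupled nonlinear potentials, rather than independent linear springs at each joint. Our construction may make them very stiff, and the resulting basin may be small. The best rate under a bound on stiffness, and the largest region that can be certified, remain open. Theorem 4 gives an upper bound on that rate and identifies the gaits for which a numerical search, for example with the convex conditions of [1], can succeed.
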